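# The Depth of Transformers as Unsupervised Learners: Matching Bounds for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can estimate a Gaussian mixture in context by spending a few layers on each iteration of Expectation-Maximization (EM) or of a power method. We ask how many layers they need when they may use any algorithm. Consider $N$ samples from $\frac12\mathcal N(\mu,I_d)+\frac12\mathcal N(-\mu,I_d)$, with $d^2\le N\le \mathrm{poly}(d)$. We prove that the best error achievable by an $L$-layer unsaturated softmax transformer of polynomial size is
$$d^{\exp(-\Theta(L))}\sqrt{d/N}$$
for $L$ up to a constant multiple of $\log\log d$. Depth $\Theta(\log\log d)$ is necessary and sufficient for the optimal rate. "Unsaturated" means that the sampling noise moves the input of each nonlinearity by a subpolynomial amount. The lower bound allows smooth MLPs, normalization layers, positional encodings and any polynomial width, and it uses no complexity conjecture. It also holds at every constant separation with nearly linear sample size, where shallower networks cannot even correlate with the means. The proof shows that the high-order derivatives of every successful estimator correlate with long walks in the data matrix, while those of a shallow network do not.

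## 1 Introduction

Much of the theory of in-context learning explains transformers by exhibiting weights that run a classical algorithm (Bai et al., 2023). Chen, Wu and Fang (2025) carried this program over to unsupervised learning. They trained a transformer, TGMM, to estimate Gaussian mixture models (GMMs). They also proved that $2L$ layers can run $L$ steps of EM from a supplied warm start, or $L$ steps of tensor power iteration.

Such constructions give upper bounds on depth, but a trained network is not obliged to follow them. With polynomially many heads and neurons, it might replace the iterations by one wide computation. Indeed, Chen, Wu and Fang report that three layers already perform well on their tasks.

This leaves two questions. (i) Can a transformer of fixed depth learn a GMM *without a warm start*, wherever classical methods can? (ii) If not, *how much accuracy does each layer buy*? For unsaturated transformers, the answer to the first question is no, already for two components. We answer the second up to constant factors in the depth.

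**Main Contributions.**

- We prove that unsaturated transformers of polynomial size need $\Omega(\log\log d)$ layers to correlate with the means. This holds even when the signal exceeds the spectral threshold by a polylogarithmic factor. At fixed depth, the size must be superpolynomial.
- We match the bound with a construction in the same class. The excess over the optimal rate is a factor $d^{\exp(-\Theta(L))}$.
- We give a method for proving depth lower bounds for statistical estimation. An identity valid for all estimators turns success on average into a statement about derivatives at typical inputs, where a counting argument applies.

**Related works.** Other constructions for unsupervised tasks include He et al. (2025a,b) and Park et al. (2026). Gabet et al. (2026) analyze softmax attention on mixtures with infinite prompts, and Raj and Reddy (2026) study the role of depth in generalized linear attention. Outside the transformer literature, Wu and Zhou (2021) analyze randomly initialized EM for our model. He and Cheng (2026) attain the rate $\sqrt{d/N}$ in polynomial time for any fixed number of components.

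**Comparison with prior lower bounds.** The limitations proved by Merrill and Sabharwal (2023) and the depth bounds of Sanford et al. (2024) rest on complexity conjectures. Chen, Peng and Wu (2024) give unconditional bounds for a composition task, for decoder-only models whose width is a small power of the context length. Gatmiry et al. (2024) bound the depth of linear attention for regression. Simchowitz et al. (2018) prove that PCA needs order $\log d$ matrix-vector queries, but one transformer layer can make polynomially many.

The low-degree method (Hopkins and Steurer, 2017; Schramm and Wein, 2022) does not give our result either. Polynomials of degree $O(\log d)$ already succeed above the spectral threshold, and a single layer in our class can have much larger effective degree. To our knowledge, no superconstant depth lower bound was known for softmax transformers on GMMs.

**Sharpness of our results.** The upper and lower bounds concern the same class and the same loss. The unsaturation hypothesis cannot simply be dropped without separating $\mathsf{TC}^0$ from $\mathsf P$ (Remark 2).

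**Organization.** Section 2 defines the tasks and the networks. Section 3 states the results and explains the proofs, and Section 4 concludes. The appendix contains the formal statements and complete proofs.

**Notations.** We write $[n]=\{1,\dots,n\}$. For vectors, matrices and tensors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the entrywise Euclidean norm and inner product. The operator norm is $\|\cdot\|_{\rm op}$. The tensor of all ordered $j$-th partial derivatives of $h$ is $\nabla^jh$.

## 2 Methodology

### 2.1 Preliminaries

We observe $N\ge d$ samples, stored as the rows $X_i$ of
$$X=y\mu^\top+W\in\mathbb R^{N\times d}.$$
The labels $y\in\{\pm1\}^N$ are uniform, and $W$ has independent standard Gaussian entries. The sign of $\mu$ is not identifiable, so we measure the error of an estimate $\widehat A$ by $\|\widehat A-\mu\mu^\top\|$. A vector estimate $\widehat\mu$ is scored through $\widehat A=\widehat\mu\widehat\mu^\top$. Over $\|\mu\|\le1$, the optimal rate is the parametric rate $\sqrt{d/N}$.

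For the lower bound we draw the mean from a cube, as the TGMM task sampler does. The prior $p_R$ is
$$\mu=\frac R{\sqrt d}\,v,\qquad v\sim{\rm Unif}[-1,1]^d .$$
Thus $\|\mu\|\le R$ and $\mathbb E\|\mu\|^2=R^2/3$. The signal strength is
$$\lambda=R\,(N/d)^{1/4}.$$
PCA recovers the direction of $\mu$ once $\lambda$ is a large constant.

### 2.2 The transformer class

Fix a non-affine activation $\sigma$ that extends holomorphically to a strip $|{\rm Im}\,w|\le1/c_\sigma$, with $|\sigma(w)|\le c_\sigma(1+|w|)$ there and $c_\sigma\ge1$. GELU, SiLU, softplus and tanh qualify.

**Definition 1 (Transformer).** The tokens start as $h_i=X_i$. A layer computes features $f_i$ in one of three ways and then sets $h_i\leftarrow A[h_i;f_i]+b_i$.

- *Attention:* $f_i$ concatenates, over heads, $\sum_j{\rm softmax}_j(\langle Qh_i,Kh_j\rangle)\,Vh_j$. Fixed masks are allowed.
- *MLP:* $f_i=\sigma(Gh_i)$.
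- *Normalization:* $f_i=Gh_i/\|Gh_i\|$, with $0/0=0$.

The maps $Q,K,V,G$ are affine. The readout is an affine function of all final tokens. The transformer has *size* $S$ if $N$, all dimensions and the absolute values of all parameters are at most $S$.

A GPT-2 block is four such layers, and attentive pooling is one more. The vectors $b_i$ can carry positional encodings.

**Definition 2 (Unsaturated transformer).** A transformer of size $S$ is *$B$-unsaturated* under a distribution of $\mu$ if there are reference values, measurable in $(\mu,y)$, such that with probability at least $1-1/d$:

- **(U1)** Every attention logit and MLP pre-activation is within $B$ of its reference value.
- **(U2)** Every squared norm $\|Gh_i\|^2$ in a normalization layer is at least $1/S$ and within a factor $B$ of its reference value.
- **(U3)** Every token coordinate has absolute value at most $S$.

Condition (U1) holds if the logits and pre-activations lie in $[-B,B]$. It also permits large logits whose fluctuations are small. For example, if each is a $\Lambda$-Lipschitz function of $X$, then Gaussian concentration gives $B=O(\Lambda\sqrt{\log (SL)})$.

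## 3 Theoretical understandings

### 3.1 Understanding depth

**Shallow transformers cannot find the means.** The formal statement is in Appendix B.

**Theorem 1 (Informal).** *Let $\gamma=(72C)^{-16L}\ge(\log d)^{-1/4}$, and suppose that $B$, $\lambda$ and $e^{R^2}$ are at most $d^\gamma$. Under $p_R$, the output of any $B$-unsaturated $L$-layer transformer of size $d^C$, if it has the scale of the target, has correlation at most $d^{-\gamma}$ with $\mu\mu^\top$.*

**Every two layers take a square root of the excess error.** The construction is a regularized form of the classical method of repeated squaring (Appendix C).

**Theorem 2 (Informal).** *A $2$-unsaturated transformer with $2\ell+3$ layers and polynomial size has error $O(d^{2^{-\ell}}\sqrt{d/N})$ for all bounded $\mu$, with no initialization.*

To combine them, fix $C\ge11$, let $d\le N\le d^{C/11}$, and put $B=e^{\sqrt{\log d}}$. Consider $L$-layer transformers of size $d^C$ that are $B$-unsaturated at every $\|\mu\|\le1$. Let ${\rm err}_L$ be the infimum of the errors that such a transformer guarantees with probability $1-1/d$ at every such $\mu$.

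**Corollary 1.** *For large $d$,*
$${\rm err}_L\ \ge\ \tfrac1{10}\min\Big\{1,\ d^{(72C)^{-16L}}\sqrt{d/N}\Big\}\qquad\text{if } L\le\frac{\log\log d}{64\log(72C)},$$
$${\rm err}_L\ \le\ 168\,d^{\,2^{-\lfloor (L-3)/2\rfloor}}\sqrt{d/N}\qquad\text{if }L\ge5 .$$
*In particular, when $N/d\to\infty$, the least depth that attains the rate $O(\sqrt{d/N})$ is $\Theta(\log\log d)$.*

**Remark 1.** (1) Take $R$ to be a large constant and $N=d\,{\rm polylog}\,d$. This regime is covered by the EM theorem of Chen, Wu and Fang, which assumes initial means within one sixteenth of the separation. By Theorem 1 and Markov's inequality, a polynomial-size network in our class with $o(\log\log d)$ layers produces such a start with probability $o(1)$. Their experiments have separation of order $\sqrt d$, outside the range of Theorem 1.

(2) The exponent $C$ in Theorem 1 may grow with $d$. In the regime of (1), success with $L$ layers requires size at least $d^{(\log d)^{1/(64L)}/72}$.

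**Remark 2.** Saturated gates, or ReLU gates with polynomial weights, can simulate polynomial-size threshold circuits on rounded inputs with a constant factor loss in depth. The estimator of Theorem 2 runs in polynomial time. Theorem 1 for such unrestricted networks would therefore imply $\mathsf P\not\subseteq\mathsf{TC}^0$, which is open.

### 3.2 Proof Ideas

**Proof idea of Theorem 1.** Regard the entries of $X$ as the edges of a complete bipartite graph between samples and coordinates. The proof has three steps.

*A successful estimator contains long walks.* Start from the correlation of the output with $\mu_p\mu_q$ and integrate by parts in $\mu_p$. This produces a derivative in $X_{ip}$ and a factor $y_i$. Integrating by parts in $y_i$ produces a derivative in $X_{ia}$ and a factor $\mu_a$, and so on. After $k$ steps, the $k$-th derivative of the estimator must correlate with the sum over walks of length $k$. This step uses the zero-bias transform of Goldstein and Reinert (1997), and it resembles the random-walk expansion of Brydges, Fröhlich and Spencer (1982).

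*Unsaturated gates have moderate derivatives.* Along a random rotation of the noise, every gate is holomorphic in a disc of radius $d^{-c}$, with $c$ small. Its arguments therefore have derivative tensors of moderate norm. Related local arguments for Gaussian polynomials appear in Kane (2011) and Kelley and Meka (2022).

*A shallow network cannot assemble a long walk.* The chain rule splits a walk among the arguments of a gate. Each cut costs a factor $d^{-1/2}$, while summing over neurons regains only a polynomial factor per level. So each level can afford $O(1)$ cuts, and $L$ layers reach length $e^{O(L)}$. This follows the tradition of bounds for monotone and non-cancelling arithmetic formulas (Shamir and Snir, 1980; Raz and Yehudayoff, 2011). Here the second step supplies the control on cancellation.

**Proof idea of Theorem 2.** Append to the centered second-moment matrix one artificial eigenvalue above the noise level. Repeated squaring and normalization then suppress the noise eigenvalues, whether or not a signal is present.

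## 4 Conclusion and discussions

For unsaturated transformers, polynomial width cannot replace the iterations that find the means of a Gaussian mixture. Those iterations can be compressed to $\Theta(\log\log d)$ layers and no further. Since the lower bound holds for all weights in the class, it holds however those weights were trained. Appendix A lists what remains open.

# Appendix

**Organization of the Appendix.** Appendix A discusses limitations. Appendices B, C and D prove Theorem 1, Theorem 2 and Corollary 1.

**Standard facts.** We use three facts about a standard Gaussian array $W'$ (O'Donnell, 2014; Vershynin, 2012). The first two hold for functions with values in a Euclidean space.

- **(F1)** A polynomial $Q$ of degree at most $j$ satisfies $\|Q\|_{L^4}\le3^{j/2}\|Q\|_{L^2}$.
- **(F2)** Let $\mathsf H_j[g]$ be the tensor of order-$j$ Hermite coefficients of $g$, normalized so that $\mathsf H_j[g]=\mathbb E\nabla^jg(W')$ for polynomials. Then $\|\mathsf H_j[g]\|\le\sqrt{j!}\,\|g\|_{L^2}$.
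- **(F3)** A $1$-Lipschitz function of $W'$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. If $W'$ is $N\times d$, its singular values lie within $\sqrt d+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

## A Limitations and future work directions

The results are asymptotic, and the constants are too large to predict behavior at practical dimensions. They cover smooth activations, as in GPT-2, but not exact ReLU or hard attention (Remark 2). The lower bound needs $R^2\le\gamma\log d$. Reaching polynomially large separations and finding the sharp constant in front of $\log\log d$ remain open.

## B Formal statement of Theorem 1 and proofs

### B.1 Formal statement of Theorem 1

**Theorem B.1.** *There is $d_0=d_0(\sigma)$ such that the following holds for $N\ge d\ge d_0$. Let $C,L\ge1$, and suppose*
$$\gamma:=(72C)^{-16L}\ge(\log d)^{-1/4},\qquad 1\le B\le d^\gamma,\qquad 1\le\lambda\le d^\gamma,\qquad R^2\le\gamma\log d .$$
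*Take an $L$-layer transformer of size $S=d^C$ that is $B$-unsaturated under $p_R$. Let $\widehat A$ be its matrix readout, or $\widehat\mu\widehat\mu^\top$ for a vector readout $\widehat\mu$. If $\|\widehat A\|\le BR^2$ with probability at least $1-1/d$, then*
$$\Big|\,\mathbb E\big[\langle\widehat A,\mu\mu^\top\rangle\,\mathbf 1\{\|\widehat A\|\le BR^2\}\big]\Big|\le d^{-\gamma}R^4 .$$

Throughout this appendix, put
$$U=\frac{\widehat A}{BR^2},\qquad F=U\,\mathbf 1\{\|U\|\le1\},\qquad \rho=\frac1d\,\mathbb E\langle F(X),vv^\top\rangle,\qquad \beta=\lambda e^{R^2}.$$
The expectation in the theorem equals $BR^4\rho$.

### B.2 From transformers to circuits

Put $S_*=S^{10}$, $B_*=2c_\sigma B^2$ and $D=4L+1$. A *circuit* has nodes at levels $0,\dots,D$, defined as follows.

- The nodes at level $0$ are the entries of $X$.
- An *$l$-form* is an affine function of nodes of level at most $l$, whose linear coefficients have $\ell_1$-norm at most $S_*$.
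- A node at level $l\ge1$ is a gate $\varphi(z_1,\dots,z_n)$, whose *arguments* $z_i$ are $(l-1)$-forms.
- The output is a $d\times d$ matrix of $D$-forms.

An input $X$ is *regular* if two conditions hold.

- **(R1)** The output has norm at most $1$, and every argument satisfies $|z|\le1$.
- **(R2)** Each $\varphi$ equals its Taylor series about its current arguments whenever each argument moves by at most $1/(2B_*)$. For each $j\ge1$, the absolute values of the degree-$j$ coefficients sum to at most $S_*B_*^j$.

**Lemma B.1.** *For each $(\mu,y)$ there is a circuit computing the function $U$, such that $X$ is regular with overall probability at least $1-2/d$.*

*Proof.* Work on the event that (U1)–(U3) hold and $\|U\|\le1$. We use five kinds of gates. Below, $c$ denotes the relevant reference value.

*Copies and products.* A token coordinate $h$ is stored as $\varphi(z)=Sz$ with $z=h/S$. Every factor that is multiplied, including a readout coordinate, is at most $2S^4$ in absolute value. A product is computed as $4S^8z_1z_2$ from the factors divided by $2S^4$.

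*Activations.* For a pre-activation $x$, take $z=(x-c)/B$ and $\varphi(z)=\sigma(c+Bz)$. Since $|x|\le2S^3$, Cauchy's estimate bounds the degree-$j$ coefficient by $c_\sigma(2+2S^3)(c_\sigma B)^j$.

*Softmax.* Center and scale the logits in the same way. If $a={\rm softmax}(x)$, then
$${\rm softmax}_i(x+w)=\frac{a_ie^{w_i}}{1+\sum_{i'}a_{i'}(e^{w_{i'}}-1)}.$$
When all $|w_{i'}|\le1/2$, the absolute values of the terms of its Taylor series sum to at most $e^{1/2}/(2-e^{1/2})<5$. So the degree-$j$ coefficients in $z$ have absolute sum at most $5(2B)^j$.

*Inverse square roots.* For a squared norm $x$, take $z=x/(cB)\in[B^{-2},1]$ and $\varphi(z)=(cBz)^{-1/2}$. We may assume $cB\ge1/S$, since otherwise (U2) never holds. The degree-$j$ coefficient is at most $\sqrt S\,B^{2j}$.

An attention layer takes four levels: products, softmax, products and copies. A normalization layer also takes four, and an MLP layer takes two. One more level forms $\widehat\mu\widehat\mu^\top$ if needed. Since $\lambda\ge1$ gives $R^{-2}\le S$, all forms have $\ell_1$-norm at most $S_*$. ∎

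### B.3 Successful estimators contain long walks

Fix an even $k\ge4$ and $0<\varepsilon\le1/2$. Let $W'$ be an independent copy of $W$, and define
$$Z=y\mu^\top+W\cos\varepsilon,\qquad f(Z)=\mathbb E_{W'}F(Z+W'\sin\varepsilon).$$
Then $\rho=\mathbb E\langle f(Z),vv^\top\rangle/d$. Differentiating the Gaussian kernel and using (F2) gives, at every $Z$,
$$\nabla^jf(Z)=(\sin\varepsilon)^{-j}\,\mathsf H_j[F(Z+W'\sin\varepsilon)],\qquad\|\nabla^jf(Z)\|\le\sqrt{j!}\,(2/\varepsilon)^j.\tag{1}$$

Let $n_l=d$ for even $l$ and $n_l=N$ for odd $l$. A *walk* is a sequence $\omega=(u_0,\dots,u_j)$ with $u_l\in[n_l]$, so it alternates between coordinates and samples. Its $l$-th edge $e_l$ is the matrix position determined by $u_{l-1}$ and $u_l$. Write $\partial_\omega=\partial_{e_1}\cdots\partial_{e_j}$.

The tensor $\nabla^kf$ is indexed by $(p,q,e_1,\dots,e_k)$, where $(p,q)$ is the output entry. A *walk tensor* $P$ has the entry
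$$\frac{v_q\prod_{l=0}^ka_l(u_l)}{d\sqrt{n_1\cdots n_k}}$$
at $(u_0,q,e_1,\dots,e_k)$ for each $q$ and each walk of length $k$, and is zero elsewhere. The weights must satisfy $|a_l|\le1$. Hence $\|P\|\le1$.

**Lemma B.2.** *There is a walk tensor $P$, depending on $(v,Z)$, such that for every measurable $F$ with $\|F\|\le1$,*
$$|\rho|\le\beta^k\,\mathbb E|\langle\nabla^kf(Z),P\rangle|+(2k\beta/\varepsilon)^kd^{-1/2}.$$

*Proof.* Let $\xi$ be uniform on $[-1,1]$, and put $\tau(x)=(1-x^2)/2$. For smooth $h$,
$$\mathbb E[\xi h(\xi)]=\mathbb E[\tau(\xi)h'(\xi)],\qquad\mathbb E[y_ih(y_i)]=\mathbb E[h'(\xi)].\tag{2}$$
Put $s=R/\sqrt d$. On functions of $Z$, we have $\partial_{v_a}=s\sum_iy_i\partial_{ia}$ and $\partial_{y_i}=s\sum_av_a\partial_{ia}$.

Call $(q,\omega)$ *simple* if the vertices $q,u_0,\dots,u_j$ are distinct, where samples and coordinates count as different vertices. Write $x_u=v_u$ for a coordinate and $x_u=y_u$ for a sample. For a simple pair, or a one-step extension of one, define
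$$T(q,\omega)=s^j\,\mathbb E_\omega\Big[v_q\,x_{u_j}\prod_{l<j,\ l\text{ even}}\tau(v_{u_l})\;\partial_\omega f_{u_0q}(Z)\Big].$$
Under $\mathbb E_\omega$, the labels $y_{u_l}$ with odd $l<j$ are replaced by independent uniform variables on $[-1,1]$.

Suppose $(q,\omega)$ is simple. Then $x_{u_j}$ has its original law, and the other factors depend on it only through $Z$. Applying (2) in this variable gives
$$T(q,\omega)=\sum_{u\in[n_{j+1}]}T(q,(\omega,u)).$$

The simple pairs of length $0$ sum to the off-diagonal part of $d\rho$. The diagonal part is at most $\sqrt d$ in absolute value. Expand each term repeatedly, stopping when it ceases to be simple or reaches length $k$.

We now return all terms to the original law. Given $v$, the rows of $Z$ are independent. Replacing $y_i$ by a uniform variable multiplies the density of row $i$ by
$$\psi(Z_i)=\int_0^1\frac{\cosh(t\langle Z_i,\mu\rangle/\cos^2\varepsilon)}{\cosh(\langle Z_i,\mu\rangle/\cos^2\varepsilon)}\exp\Big(\frac{(1-t^2)\|\mu\|^2}{2\cos^2\varepsilon}\Big)dt\le e^{R^2}.$$
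In particular, $|T(q,\omega)|\le s^je^{kR^2}\,\mathbb E|\partial_\omega f_{u_0q}(Z)|$.

*Walks that cease to be simple.* At most $kd^2n_1\cdots n_{j-1}$ pairs do so at step $j$, and they index distinct entries of $\nabla^jf$. Since $s^2\sqrt{Nd}=\lambda^2$ and $R\le\lambda$,
$$s^j\sqrt{n_1\cdots n_{j-1}}\le\lambda^jd^{-1/2}.$$
Put $J=\sqrt{k!}\,(2\beta/\varepsilon)^kd^{-1/2}$. By Cauchy–Schwarz and (1), these pairs contribute at most $k^{3/2}J$ to $|\rho|$, summed over $j\le k$.

*Simple walks of length $k$.* Their integrands depend only on $(v,Z)$, because $k$ is even. Define $P$ by
$$a_l(u)=\tau(v_u)\ \ (l<k\text{ even}),\qquad a_l(u)=e^{-R^2}\psi(Z_u)\ \ (l\text{ odd}),\qquad a_k(u)=v_u.$$
Their contribution to $\rho$ is exactly $\lambda^ke^{kR^2/2}\,\mathbb E\langle\nabla^kf,P'\rangle$, where $P'$ is $P$ restricted to simple pairs.

The fraction of pairs that are not simple is at most $\binom{k+2}2/d\le k^2/d$. Thus $\|P-P'\|\le k/\sqrt d$, and replacing $P'$ by $P$ costs at most $kJ$. The three errors sum to at most $(1+k+k^{3/2})J\le(2k\beta/\varepsilon)^kd^{-1/2}$. ∎

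### B.4 Derivatives of unsaturated networks

The next lemma converts a crude bound on a disc, together with good bounds at a few real points, into a good bound on a smaller disc.

**Lemma B.3.** *Let $m\ge1$, and let $h$ be holomorphic with $|h|\le2^{m^2}$ on $|t|\le r$. Suppose $|h(t_j)|\le1$ at $t_j=j2^{-m}r/m$ for $0\le j<m$. Then*
$$|h(t)-h(0)|\le2\cdot32^m|t|/r\qquad\text{for }|t|\le2^{-m}r.$$

*Proof.* Let $p$ be the Taylor polynomial of $h$ of degree $m-1$. On $|t|\le2^{-m}r$, Cauchy's estimate gives $|h-p|\le2$, so $|p(t_j)|\le3$. On the same disc, Lagrange interpolation gives
$$|p|\le3\sum_{j=0}^{m-1}\frac{(2m)^{m-1}}{j!\,(m-1-j)!}\le\frac34(4e)^m.$$
Hence $|h|\le16^m$ there. Apply the Schwarz lemma to $h-h(0)$. ∎

Set
$$m=\big\lceil2\sqrt{\log_2S_*}\,\big\rceil,\qquad\Lambda=4\cdot32^mB_*,\qquad r=\Lambda^{-(D+1)},\qquad\eta=\frac{2(D+1)m+3}d.$$

**Lemma B.4.** *Suppose $\varepsilon\le r/2$ and $2^k\eta^{1/8}\le1/2$. With probability at least $1-\sqrt\eta$ over $(\mu,y,W)$, the input $X$ is regular, every argument $z$ satisfies*
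$$\|\nabla^jz(X)\|\le(2k/r)^j\qquad(1\le j\le k),\tag{3}$$
*and*
$$\Big\|\nabla^kf(Z)-\Big(\frac\varepsilon{\sin\varepsilon}\Big)^k\nabla^kU(X)\Big\|\le(2k/\varepsilon)^k\big[(\varepsilon/r)^{k+1}+\eta^{1/8}\big].\tag{4}$$

*Proof.* Let $X(t)=y\mu^\top+W\cos t+W'\sin t$. For each real $t$, it has the same law as $X=X(0)$ given $(\mu,y)$. Let $\mathcal E$ be the event that:

- all entries of $W$ and $W'$ are at most $S_*/2$ in absolute value;
- $X(t)$ is regular at $t=\varepsilon$ and at $t=j2^{-m}\Lambda^{-l}/m$ for all $0\le j<m$ and $0\le l\le D$.

Lemma B.1 and a union bound give $\mathbb P(\mathcal E^c)\le\eta$.

*Step 1: holomorphic extension.* We claim that on $\mathcal E$, every node of level at most $l$ extends holomorphically in $t$ to $|t|\le\Lambda^{-l}$, and stays within $S_*$ of its value at $0$. This is clear for $l=0$.

Assume it for $l$. An argument $z$ of a gate at level $l+1$ is bounded on that disc by $1+S_*^2\le2^{m^2}$. By (R1) and Lemma B.3,
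$$|z(t)-z(0)|\le1/(2B_*)\qquad\text{for }|t|\le\Lambda^{-l-1}.$$
By (R2), the Taylor series of the gate extends it to this smaller disc. The gate moves there by at most $S_*\sum_{j\ge1}2^{-j}=S_*$, which proves the claim.

The same argument with $l=D$ applies to $\langle E,U\rangle$ for each real matrix $E$ of norm $1$, since $1+dS_*^2\le2^{m^2}$. So the real and imaginary parts of $U(t)-U(0)$ have norm at most $1/2$ on $|t|\le r$.

Let $h$ be any argument or the matrix $U$, and write $h(X(t))=\sum_jQ_jt^j$. Cauchy's estimate and (R1) give
$$\|Q_j\|\le r^{-j}\quad\text{on }\mathcal E,\qquad j\ge0.\tag{5}$$

*Step 2: derivative norms.* By Markov's inequality, $\mathbb P(\mathcal E^c\mid\mu,y,W)\le\sqrt\eta$ with probability at least $1-\sqrt\eta$. Fix such a triple. Then $X$ is regular, so $h$ is analytic near $X$.

By the chain rule, $Q_j$ is a polynomial in $W'$ of degree at most $j$, with degree-$j$ part $\nabla^jh(X)[W',\dots,W']/j!$. Therefore $\mathsf H_j[Q_j]=\nabla^jh(X)$. For $j\le k$, (5), Hölder's inequality and (F1) give
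$$\|Q_j\|_{L^2}\le r^{-j}+3^{j/2}\eta^{1/8}\|Q_j\|_{L^2}.$$
Thus $\|Q_j\|_{L^2}\le2r^{-j}$, and (F2) yields (3).

*Step 3: comparison with $f$.* Take $h=U$, and let
$$g=F(X(\varepsilon))-\sum_{j\le k}\varepsilon^jQ_j.$$
On $\mathcal E$ we have $F(X(\varepsilon))=U(X(\varepsilon))$, so (5) gives $\|g\|\le2(\varepsilon/r)^{k+1}$. Also
$$\|g\|_{L^4}\le1+2\sum_{j\ge0}(\sqrt3/2)^j\le16.$$
Hence $\|g\|_{L^2}\le2(\varepsilon/r)^{k+1}+16\eta^{1/8}$.

Since $X(\varepsilon)=Z+W'\sin\varepsilon$, equation (1) gives
$$\mathsf H_k[g]=(\sin\varepsilon)^k\nabla^kf(Z)-\varepsilon^k\nabla^kU(X).$$
Now (4) follows from (F2) and $16\sqrt{k!}\le k^k$. ∎

### B.5 Shallow circuits do not contain long walks

**Lemma B.5.** *Suppose $X$ is regular and (3) holds. Put $G=S_*^2(2k^3B_*/r)^k$. Then every walk tensor $P$ satisfies*
$$|\langle\nabla^kU(X),P\rangle|\le dS_*\Big(G\,d^{-(k^{1/D}-1)/2}\Big)^D.$$

*Proof.* For nonempty $I\subseteq[k]$ and a scalar function $h$, let $\nabla_Ih$ be the tensor of mixed derivatives at $X$, with one index $e_j$ for each $j\in I$. The index $e_j$ has a left end in $[n_{j-1}]$ and a right end in $[n_j]$.

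Call $l$ a *junction* of $I$ if $l,l+1\in I$. To *contract* a junction, set the right end of $e_l$ and the left end of $e_{l+1}$ to a common value $u$, multiply by $a_l(u)/\sqrt{n_l}$, and sum over $u$. Let $\nu_I(h)$ be the norm of $\nabla_Ih$ after all junctions are contracted. This is a seminorm in $h$, and Cauchy–Schwarz gives
$$\nu_I(h)\le\|\nabla^{|I|}h(X)\|.\tag{6}$$

Let ${\rm run}(I)$ be the length of the longest block of consecutive integers in $I$. For $t\ge1$ and $l\ge1$, put $\chi_l(t)=l(t^{1/l}-1)$. Put $\chi_0(1)=0$ and $\chi_0(t)=\infty$ for $t>1$. The inequality of arithmetic and geometric means gives
$$c+\chi_{l-1}(t)\ge\chi_l((c+1)t)\qquad(c\ge0).\tag{7}$$

We prove by induction on $l$ that every node $g$ of level at most $l$ satisfies
$$\nu_I(g)\le G^l\,d^{-\chi_l({\rm run}(I))/2}\qquad\text{for all nonempty }I.\tag{8}$$
For an entry of $X$, the left side is $1$ if $|I|=1$ and $0$ otherwise. This proves the case $l=0$.

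For $l\ge1$, nodes of lower level are covered by (7) with $c=0$. Let $g=\varphi(z_1,\dots,z_n)$ have level $l$. The chain rule expresses $\nabla_Ig$ as a sum over set partitions of $I$:
$$\nabla_Ig=\sum_{\{I_1,\dots,I_j\}}\ \sum_{i_1,\dots,i_j}\partial_{i_1}\cdots\partial_{i_j}\varphi\ \ \nabla_{I_1}z_{i_1}\otimes\cdots\otimes\nabla_{I_j}z_{i_j}.$$
There are at most $k^k$ partitions. For each of them, (R2) bounds the absolute sum of the coefficients by $k^kS_*B_*^k$.

Fix one term. Suppose $c$ junctions of $I$ are *cut*, meaning that $l'$ and $l'+1$ lie in different parts at the junction $l'$. First contract the junctions inside each part. Then merge the parts one at a time, contracting all junctions between the two tensors being merged.

Each merge is a matrix product with diagonal weights, and the Euclidean matrix norm is submultiplicative. Each cut junction has weights at most $d^{-1/2}$. So the contracted tensor product has norm at most
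$$d^{-c/2}\,\nu_{I_1}(z_{i_1})\cdots\nu_{I_j}(z_{i_j}).$$

The longest block of $I$ is cut into at most $c+1$ pieces. Hence some part, say $I_1$, has $(c+1)\,{\rm run}(I_1)\ge{\rm run}(I)$. Since $z_{i_1}$ is an $(l-1)$-form, the induction hypothesis gives
$$\nu_{I_1}(z_{i_1})\le S_*G^{l-1}d^{-\chi_{l-1}({\rm run}(I_1))/2}.$$
By (3) and (6), the remaining factors have product at most $(2k/r)^k$. Summing the terms and applying (7) proves (8).

Each $U_{pq}$ is a $D$-form, so $\nu_{[k]}(U_{pq})\le S_*G^Dd^{-\chi_D(k)/2}$. By Cauchy–Schwarz in $u_k$, the output entry $(p,q)$ contributes at most $\nu_{[k]}(U_{pq})/d$ to $|\langle\nabla^kU,P\rangle|$. Sum over the $d^2$ entries. ∎

### B.6 Proof of Theorem B.1

Choose an even integer $b\in[70C,72C]$, and set
$$k=b^D,\qquad\Gamma=d^\gamma,\qquad\varepsilon=\Gamma^{-3k^2}.$$
Since $D\le5L$, we have $40k^3\le1/\gamma$, so $d\ge\Gamma^{40k^3}$.

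The hypothesis on $\gamma$ gives $\log\Gamma\ge(\log d)^{3/4}$ and $k^3,C,D\le(\log d)^{1/4}$. In particular, $m=O((\log d)^{5/8})$. For $d\ge d_0(\sigma)$ it follows that
$$2k^3\le\Gamma,\qquad 2k\beta\le\Gamma^3,\qquad B_*\le\Lambda\le\Gamma^3,\qquad 1/r\le\Gamma^k,\qquad\eta\le\Gamma/d .$$
Thus the hypotheses of Lemma B.4 hold.

Moreover, $G\le d^{20C}\Gamma^{k(k+4)}\le d^{20C+1}$. On the event of Lemma B.4, Lemma B.5 gives
$$|\langle\nabla^kU(X),P\rangle|\le d^{10C+1}\big(d^{-15C+3/2}\big)^D\le1/d .$$

Use (4) on that event and (1) on its complement. Lemma B.2 then gives
$$\begin{aligned}|\rho|&\le\frac{(2\beta)^k}d+\Big(\frac{2k\beta}\varepsilon\Big)^k\Big[(\varepsilon/r)^{k+1}+2\eta^{1/8}+d^{-1/2}\Big]\\&\le\Gamma^{3k-40k^3}+\Gamma^{4k-2k^2}+3\Gamma^{3k+1-2k^3}\\&\le\Gamma^{-2}.\end{aligned}$$
Since $B\le\Gamma$, we conclude that $BR^4|\rho|\le d^{-\gamma}R^4$. ∎

## C Formal statement of Theorem 2 and proofs

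### C.1 Formal statement of Theorem 2

**Theorem C.1.** *Fix $R_0\ge1$. Let $N\ge d\ge d_0(\sigma,R_0)$, and let $\ell\ge1$ satisfy $2^\ell\le2\log_2d$. There is a transformer with $2\ell+3$ layers and size $N^{11}$ that, at every $\|\mu\|\le R_0$, is $2$-unsaturated and satisfies*
$$\|\widehat A-\mu\mu^\top\|\le7(4R_0+8)\,d^{2^{-\ell}}\sqrt{d/N}$$
*with probability at least $1-1/d$.*

### C.2 Proof of Theorem C.1

*The estimator.* Put
$$Y=X^\top X/N-I_d,\qquad\delta=(4R_0+8)\sqrt{d/N},\qquad n=2^\ell,\qquad T=d^{1/n}.$$
By (F3), with probability at least $1-3e^{-d/2}$, we have $\|W^\top y\|\le2\sqrt{Nd}$ and the singular values of $W$ lie within $2\sqrt d$ of $\sqrt N$. On this event,
$$\|Y-\mu\mu^\top\|_{\rm op}\le\delta,\qquad\|X\|_{\rm op}\le(R_0+3)\sqrt N.\tag{9}$$
Define
$$A^\circ=\frac{Y^{n+1}}{{\rm tr}\,Y^n+(T\delta)^n}.$$

Let $\kappa$ be the largest eigenvalue of $Y$, with unit eigenvector $w$. By Weyl's inequality, the other eigenvalues have absolute value at most $\delta$. The matrix $\kappa ww^\top-\mu\mu^\top$ has rank at most $2$ and operator norm at most $2\delta$, so its norm is at most $3\delta$.

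The part of $A^\circ$ orthogonal to $w$ has norm at most $\sqrt d\,\delta/T^n\le\delta$. Along $w$, the eigenvalue of $A^\circ$ differs from $\kappa$ by $|\kappa|x/(\kappa^n+x)$, for some $0<x\le2(T\delta)^n$. This is at most $2T\delta$, both when $|\kappa|\le T\delta$ and when $|\kappa|>T\delta$. Therefore
$$\|A^\circ-\mu\mu^\top\|\le6T\delta.$$

*The network.* Let $\widetilde Y={\rm diag}(Y,T\delta)$, and define
$$P_0=\widetilde Y/\|\widetilde Y\|,\qquad P_{l+1}=P_l^2/\|P_l^2\|.$$
Then $A^\circ$ is the upper left block of $\widetilde YP_{\ell-1}^2$.

One MLP layer forms $X_iX_i^\top$. One attention layer with zero logits averages these and writes $\widetilde Y$ in every token. One normalization layer gives $P_0$. Each further $P_l$ takes an MLP layer and a normalization layer, and two MLP layers form the output. The total is $2\ell+3$ layers, of width $O(d^3)$.

To multiply with an MLP, choose $x_0$ with $\sigma''(x_0)\ne0$ and put $\xi=N^{-5}$. For $|t|=O(\sqrt N)$,
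$$\frac{\sigma(x_0+\xi t)+\sigma(x_0-\xi t)-2\sigma(x_0)}{\xi^2\sigma''(x_0)}=t^2+O(N^{-8}).$$
Products follow by polarization. So the matrix $\widetilde Y$ and each matrix product are computed with error at most $\zeta=O(N^{-6})$, using weights of size $O(N^{10})$.

Let $e_l$ be the error in the computed $P_l$, divided by $\|P_l\|_{\rm op}$. We have
$$\|P_{l+1}\|_{\rm op}\|P_l^2\|=\|P_l\|_{\rm op}^2\ge\frac1{d+1},\qquad\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|b\|}.$$
These give $e_0\le2\zeta/\delta$, and $e_{l+1}\le6e_l+2(d+1)\zeta$ as long as $e_l\le1$. Since $6^\ell\le(2\log_2d)^3$, all $e_l$ are $O(N^{-4})$. The output is therefore within $O(N^{-3})\le\delta$ of $A^\circ$, which proves the error bound.

*Unsaturation.* On (9), all logits vanish, all pre-activations are within $o(1)$ of $x_0$, and (U3) holds. Up to factors $1+o(1)$, the squared norms entering the normalization layers are
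$${\rm tr}\,\widetilde Y^2\ge\delta^2,\qquad\frac{{\rm tr}\,\widetilde Y^{2^{l+2}}}{({\rm tr}\,\widetilde Y^{2^{l+1}})^2}\ge\frac1{d+1}\quad(0\le l\le\ell-2).$$

For even $p\le n$, the Schatten norm $({\rm tr}\,\widetilde Y^p)^{1/p}$ is at least $\delta$. It is an $O(N^{-1/2})$-Lipschitz function of $X$ on the set $\|X\|_{\rm op}\le(R_0+3)\sqrt N$. Extend it to a globally Lipschitz function and apply (F3) given $(\mu,y)$.

With probability at least $1-1/d$, (9) holds and all these norms are within a factor $1+O(\sqrt{\log d/d})$ of numbers determined by $(\mu,y)$. Their powers of order $O(\log d)$ then fluctuate by a factor $1+o(1)$. This proves (U2). ∎

## D Proof of Corollary 1

For the upper bound, apply Theorem C.1 with $R_0=1$ and $\ell=\lfloor(L-3)/2\rfloor$. If this $\ell$ is too large, use the largest allowed value, for which $d^{2^{-\ell}}\le2$. Pad with layers that leave the tokens unchanged.

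For the lower bound, put $\gamma=(72C)^{-16L}$ and $R^2=\min\{1,d^\gamma\sqrt{d/N}\}$. The bound on $L$ gives $\gamma\ge(\log d)^{-1/4}$. Hence $B\le d^\gamma$, $1\le\lambda\le d^\gamma$ and $R^2\le\gamma\log d$.

Suppose a transformer in the class has error at most $R^2/10$ with probability $1-1/d$ at every $\|\mu\|\le1$. Under $p_R$, on the event of success,
$$\|\widehat A\|\le1.1R^2\le BR^2,\qquad\langle\widehat A,\mu\mu^\top\rangle\ge\|\mu\|^4-\|\mu\|^2R^2/10 .$$
Since $\mathbb E\|\mu\|^2=R^2/3$ and $\mathbb E\|\mu\|^4\ge R^4/9$, the expectation in Theorem B.1 is at least
$$R^4\Big(\frac19-\frac1{30}-\frac{B+1}d\Big).$$
For large $d$ this exceeds $d^{-\gamma}R^4$, a contradiction. ∎
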